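\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{nota}[theorem]{Notation}
\newtheorem{assum}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\eff}{eff}

\title{Does sequential model discrimination reach the T-optimal design? The Hunter--Reiner procedure for nested linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

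\maketitle

\begin{abstract}
A T-optimal design depends on the true model, which is unknown. The classical remedy is to refit both competing models after every experiment and to measure next where the fits differ most. We analyze this procedure for nested models that are linear in their parameters, with Gaussian errors. The following results hold for Lebesgue-almost every true model.

The evidence against the smaller model grows linearly, and the T-efficiency converges almost surely to a positive limit. This limit is one if the models differ by a single parameter. For two or more extra parameters we prove three negative results. On a finite design space in general position, the limit is less than one with positive probability. The other two results concern smooth models on an interval whose T-optimal design is non-degenerate and has exactly one interior point. If the smaller model has no free parameter, the limit is less than one \emph{with probability one}. If it has free parameters and the larger model has exactly two more, then almost surely the loss of efficiency after $n$ experiments exceeds a positive multiple of $(\log n)^{-2}$ for infinitely many $n$. This already happens when a straight line is tested against a strictly convex cubic.
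\end{abstract}

\section{Introduction}

\subsection{Motivation}

An experimenter who hesitates between two models wants to rule out the wrong one with few experiments. The T-criterion says how the experiments should be distributed, and there are good algorithms for optimizing it, such as the adaptive discretization method of Mogalle et al.\ \cite{mogalle}. These algorithms take the true parameters of the reference model as an input. In an application one has to estimate them, and \cite{mogalle} recommends least squares for this purpose.

If estimation and design are repeated, they form a loop. The best known form of this loop fits both models to all available data and places the next experiment at the point of largest difference. Up to the refitting, this is the rule by which \cite{mogalle} selects new design points. One hopes that the estimates become accurate and that the experiments then follow the T-optimal design.

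There is a gap in this reasoning. If the smaller of two nested linear models has $p$ parameters, a T-optimal design typically has $p+1$ points. It cannot identify a reference model with $p+2$ or more parameters. So the procedure aims at a design that does not supply the information needed to find it. We determine where the loop ends up in this situation.

\subsection{Literature}

The procedure is due to Hunter and Reiner \cite{hunter}. Its asymptotics were considered by Fedorov and Malyutov \cite{fedmal}, and Atkinson and Fedorov \cite{atkfed} put it forward as the sequential route to their T-optimal designs; see also \cite[Section 2.3]{pronzato}. The justifications known to us presuppose that the reference model is estimated consistently. Consistency can be enforced by changing the procedure. Kiefer and Sacks \cite{kiefer} add exploratory observations in Chernoff's setting \cite{chernoff}, and May and Tommasi \cite{may} add an estimation term to the criterion.

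For a known reference model, the structure of T-optimal designs is described by Dette and Titoff \cite{dette}, and algorithms are given in \cite{atkfed,braess,mogalle}.

That acting on current estimates can stop the learning is known in control and economics. Lai and Robbins \cite{lai} and den Boer and Zwart \cite{boer} exhibit failure with positive probability, and Keskin and Zeevi \cite{keskin} study conditions for it. Limit beliefs that are confirmed by the actions they induce appear in Easley and Kiefer \cite{easley}. Our Theorems \ref{thm:limit} and \ref{thm:grid} establish this type of behavior for model discrimination. We also use the device of Sternby \cite{sternby} and Kumar \cite{kumar} of regarding least-squares estimates as Bayesian martingales. We are not aware of earlier results like Theorems \ref{thm:zero} and \ref{thm:log}, in which an interior design point comes to a halt almost surely.

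\subsection{Outline}

Section \ref{sec:prelim} fixes the setting of nested linear models with Gaussian errors, and Section \ref{sec:alg} describes the procedure. The results are in Section \ref{sec:conv} and, unless stated otherwise, hold for almost every true model. Theorem \ref{thm:limit} shows that the procedure rejects the smaller model and becomes T-optimal for the limit of its own estimates. Theorem \ref{thm:grid} shows that, on finite design spaces in general position, it is almost surely T-optimal for the truth if and only if there is one extra parameter. We then turn to smooth models on an interval with a single non-degenerate interior support point. Theorem \ref{thm:zero} proves almost sure failure against a rival without free parameters. Theorem \ref{thm:log} proves the logarithmic lower bound for a rival with free parameters and two extra parameters. Examples follow in Section \ref{sec:ex}, and Appendix \ref{app} lists the martingale facts we use.

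\section{Preliminaries}
\label{sec:prelim}

\subsection{Models and Observations}

We identify a model with its set of response functions.

\begin{assum}
Except in Proposition \ref{prop:disjoint}, the following holds throughout.
\begin{itemize}
\item[(M1)] The design space $\X\subset\mathbb{R}^d$ is compact. The models $\G\subset\F$ are linear spaces of continuous real functions on $\X$, with $\dim\G=p\geq0$ and $\dim\F=p+k$, $k\geq1$.
\item[(M2)] The observations are $y_n=f^*(x_n)+\varepsilon_n$ with $f^*\in\F$ and independent standard normal errors $\varepsilon_n$.
\item[(M3)] The first points $x_1,\ldots,x_{n_0}$ are fixed, and no non-zero $f\in\F$ vanishes at all of them.
\end{itemize}
\end{assum}

The law of the experiment is denoted by $\PP_{f^*}$. ``Almost every $f^*$'' refers to Lebesgue measure on $\F$, and $\|\cdot\|$ is the maximum norm. Since $\F$ is finite-dimensional, this norm also controls derivatives whenever the models are smooth.

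\subsection{The T-Criterion}

\begin{defi}[T-Criterion and Efficiency]
For a design $\xi$, i.e.\ a probability measure on $\X$, and $f\in\F$ let
\[T_f(\xi):=\min_{g\in\G}\int(f-g)^2\,d\xi,\qquad \Delta(f):=\min_{g\in\G}\|f-g\|.\]
A design is \emph{T-optimal for $f$} if it maximizes $T_f$. For $f^*\notin\G$, the \emph{efficiency} of $\xi$ is $\eff(\xi):=T_{f^*}(\xi)/\Delta(f^*)^2$.
\end{defi}

Since $\G$ is linear, we have $\max_\xi T_f(\xi)=\Delta(f)^2$, see \cite{dette}. The map $\xi\mapsto T_f(\xi)$ is upper semi-continuous under weak convergence, and $T_f(\xi)^{1/2}$ is $1$-Lipschitz in $f$ with respect to $L^2(\xi)$.

\begin{defi}[Simple Function]
We call $f\in\F\setminus\G$ \emph{simple} if it has a best uniform approximation $\gamma\in\G$ such that $|f-\gamma|$ is maximal at exactly $p+1$ points $z_0,\ldots,z_p$, and no non-zero $g\in\G$ vanishes at $p$ of them.
\end{defi}

Let $f$ be simple and let $\sigma_j$ be the sign of $(f-\gamma)(z_j)$. A T-optimal design satisfies $\Delta(f)^2=T_f(\xi)\leq\int(f-\gamma)^2d\xi\leq\Delta(f)^2$. So it lives on the points $z_j$, and $\gamma$ is its least-squares fit. Its weights therefore satisfy
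\begin{equation}
\label{eq:annih}
c_f(g)=0\quad\text{for all }g\in\G,\qquad\text{where }c_f(u):=\sum_{j=0}^p w_j\sigma_ju(z_j).
\end{equation}
This determines the weights and makes them positive. Thus $f$ has a unique T-optimal design $\xi_f$. The sign vector spans the orthogonal complement of $\G$ in $L^2(\xi_f)$, so $T_u(\xi_f)=c_f(u)^2$ for all $u\in\F$. Moreover, $\G$ and $f$ together interpolate arbitrary values at $z_0,\ldots,z_p$.

\begin{defi}[Single Free Point]
\label{def:free}
Let $\X=[-1,1]$ and $\F\subset C^\infty(\X)$. A simple function $f$ with residual $r=f-\gamma$ has a \emph{single free point} $z=z_0$ if
\begin{enumerate}
\item $z\in(-1,1)$ and $r''(z)\neq0$,
\item $z_j\in\{-1,1\}$ and $r'(z_j)\neq0$ for $1\leq j\leq p$,
\item some $h\in\F$ vanishes at $z_0,\ldots,z_p$ and has $h'(z)\neq0$.
\end{enumerate}
\end{defi}

The second condition implies $p\leq2$, and the third implies $k\geq2$.

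\section{The Hunter--Reiner Procedure}
\label{sec:alg}

\subsection{The Algorithm}

The procedure is stated in Algorithm \ref{alg:HR}. Ties may be broken by any measurable rule. We write $\xi_n$ for the empirical distribution of $x_1,\ldots,x_n$.

\begin{algorithm}[ht]
\caption{Hunter--Reiner Procedure}
\label{alg:HR}
\begin{algorithmic}[1]
\Require observations at $x_1,\ldots,x_{n_0}$
\For{$n=n_0,n_0+1,\ldots$}
\State compute the least-squares fits $f_n\in\F$ and $g_n\in\G$ to $(x_i,y_i)_{i\leq n}$
\State choose a maximizer $x_{n+1}$ of $|f_n-g_n|$ on $\X$
\State observe $y_{n+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{nota}
Let $\langle u,h\rangle_n:=\sum_{i\leq n}u(x_i)h(x_i)$, with norm $\|\cdot\|_n$. The reproducing kernels of $\F$ and $\G$ for this inner product are $K_n$ and $L_n$. We set
\begin{gather*}
r_n:=f_n-g_n,\qquad \rho_n:=r_n(x_{n+1}),\qquad Z_n:=\|r_n\|_n^2=nT_{f_n}(\xi_n),\\
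v_n:=K_n(x_{n+1},x_{n+1}),\qquad \tilde v_n:=L_n(x_{n+1},x_{n+1})\leq v_n,\qquad e_n:=y_{n+1}-f_n(x_{n+1}).
\end{gather*}
The space of directions that receive only finite information is
\[U:=\Big\{h\in\F \;\Big|\; \sum_{n}h(x_n)^2<\infty\Big\}.\]
\end{nota}

The statistic $Z_n$ is the difference of the two residual sums of squares, i.e.\ twice the log-likelihood ratio. The recursive least-squares formulas read
\begin{gather}
f_{n+1}=f_n+\frac{K_n(\cdot,x_{n+1})\,e_n}{1+v_n},\qquad
g_{n+1}=g_n+\frac{L_n(\cdot,x_{n+1})(\rho_n+e_n)}{1+\tilde v_n},\label{eq:fg}\\
K_{n+1}=K_n-\frac{K_n(\cdot,x_{n+1})\otimes K_n(\cdot,x_{n+1})}{1+v_n},\qquad
Z_{n+1}-Z_n=\frac{(\rho_n+e_n)^2}{1+\tilde v_n}-\frac{e_n^2}{1+v_n}.\label{eq:KZ}
\end{gather}

\begin{lem}
\label{lem:det}
For any sequence of design points, $K_n$ converges to a kernel $K_\infty=\sum_lh_l\otimes h_l$ with $h_l\in U$. Furthermore, $v_n\to0$ and $\sum_{i\leq n}v_i=O(\log n)$. In Algorithm \ref{alg:HR} we also have
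\begin{equation}
\label{eq:greedy}
\rho_n^2\geq Z_n/n,\qquad\text{and}\qquad v_n-\tilde v_n\geq1/n\quad\text{if }r_n\neq0.
\end{equation}
\end{lem}
\begin{proof}
Let $M_n$ be the Gram matrix of a fixed basis. Then $M_n^{-1}$ decreases to a matrix $\Sigma$, and $\Sigma^{1/2}M_n\Sigma^{1/2}$ is bounded by the identity. So the columns of $\Sigma^{1/2}$ define functions $h_l\in U$. They satisfy $h_l(x_n)\to0$, and hence $v_n\to0$. The logarithmic bound follows from $\det M_{n+1}=(1+v_n)\det M_n$.

The first inequality in \eqref{eq:greedy} compares a maximum with a mean. For the second, $K_n-L_n$ is the kernel of the orthogonal complement of $\G$, which contains $r_n$. Therefore $\rho_n^2\leq(v_n-\tilde v_n)Z_n$.
\end{proof}

\subsection{A Bayesian Representation}

Following \cite{sternby,kumar}, we fix initial observations with $r_{n_0}\neq0$, draw $f^*$ from the Gaussian distribution with mean $f_{n_0}$ and covariance kernel $K_{n_0}$, and run the procedure. Let $\Q$ be the resulting law, and let $\A_n$ be generated by the first $n$ observations. The measure $df^*\,d\PP_{f^*}$ is a mixture of these laws over the initial observations. Hence an event that is $\Q$-null for all such initial observations is $\PP_{f^*}$-null for almost every $f^*$. \emph{All statements about almost every $f^*$ are proved under $\Q$.}

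\begin{lem}
\label{lem:bayes}
Under $\Q$, the following holds.
\begin{enumerate}
\item Given $\A_n$, the function $f^*$ is Gaussian with mean $f_n$ and covariance $K_n$. A linear functional $\phi(f^*)$ has conditional variance $\max_{h\neq0}\phi(h)^2/\|h\|_n^2$.
\item The variable $\eta_{n+1}:=e_n/\sqrt{1+v_n}$ is standard normal and independent of $\A_n$.
\item Almost surely, $f_n$ converges to a limit $f_\infty$. Given $\A_\infty$, the function $f^*$ is Gaussian with mean $f_\infty$ and covariance $K_\infty$. In particular, $f^*-f_\infty\in U$.
\item Almost surely, $r_n\neq0$ for all $n$.
\end{enumerate}
\end{lem}
\begin{proof}
The first two claims are Gaussian conditioning, because $x_{n+1}$ is $\A_n$-measurable. The third follows from L\'evy's martingale convergence theorem, applied to $f^*$ and to its characteristic function. Finally, if $r_n\neq0$, then $K_n(\cdot,x_{n+1})\notin\G$ by \eqref{eq:greedy}. So at most one value of $\eta_{n+1}$ gives $f_{n+1}\in\G$.
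\end{proof}

\section{Convergence}
\label{sec:conv}

\subsection{The Limit of the Procedure}

When the models are separated, a covering argument shows that the evidence grows linearly. We record this first, since it needs no linearity.

\begin{prop}[Separated Models]
\label{prop:disjoint}
Let $\X$ be compact, let $\F$ and $\G$ be disjoint compact subsets of $C(\X)$, and assume (M2). There is $c>0$ such that $\liminf_nT_{f^*}(\xi_n)\geq c$ almost surely for every $f^*\in\F$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:slln} and a finite net, $\sum_{i\leq n}\varepsilon_i(u-f^*)(x_i)=o(n)$ uniformly in $u\in\F\cup\G$. Hence $\|f_n-f^*\|_n^2$ and $\|g_n-f^*\|_n^2$ are at most $nT_{f^*}(\xi_n)+o(n)$.

Let $\delta$ be the distance between the models. Split $\X$ into $M$ cells on which all differences of functions from $\F\cup\G$ oscillate by at most $\delta/4$. One of $f_n,g_n$ differs from $f^*$ by at least $\delta/4$ on the whole cell of $x_{n+1}$. So this cell contains at most $16\delta^{-2}nT_{f^*}(\xi_n)+o(n)$ earlier points. Apply this to the last visit, up to time $N$, of a cell containing at least $N/M$ points. As $nT_{f^*}(\xi_n)$ is non-decreasing, the claim follows with $c=\delta^2/(16M)$.
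\end{proof}

We return to nested models. Here the two fits could conceivably merge, and we have to exclude this.

\begin{theorem}[Limit of the Procedure]
\label{thm:limit}
For almost every $f^*$, the following holds almost surely.
\begin{enumerate}
\item The limit $f_\infty$ is not in $\G$, and both $Z_n/n$ and $T_{f^*}(\xi_n)$ converge to $\Delta(f_\infty)^2$. In particular,
\[\eff(\xi_n)\longrightarrow\Delta(f_\infty)^2/\Delta(f^*)^2\in(0,1].\]
\item Every weak accumulation point of $(\xi_n)$ is T-optimal for $f_\infty$, and $f_\infty=f^*$ at every accumulation point of $(x_n)$.
\item If $k=1$, then $\eff(\xi_n)\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
With sums over $n_0\leq i<n$, put
\[A_n:=\sum\frac{\rho_i^2}{1+\tilde v_i},\qquad H_n:=\sum\frac{v_i-\tilde v_i}{1+\tilde v_i}\,\eta_{i+1}^2.\]
Expanding \eqref{eq:KZ} and applying Lemma \ref{lem:slln} to the mixed term gives
\begin{equation}
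\label{eq:Z}
Z_n=A_n+H_n+O(1+A_n^{3/4}).
\end{equation}
By Lemmas \ref{lem:det} and \ref{lem:slln}, we have $H_n\to\infty$ and $H_n=O(\log n)$. Thus $Z_n\to\infty$, and then $A_n\to\infty$ by \eqref{eq:greedy}. Inserting \eqref{eq:Z} into \eqref{eq:greedy}, we find a random constant $C$ such that, for large $n$,
\[A_{n+1}\geq A_n\Big(1+\frac{1-CA_n^{-1/4}-\tilde v_n}{n}\Big).\]
The numerator tends to one, so $A_n\geq\sqrt n$ eventually. Consequently $\sum_n(A_n^{-1/4}+\tilde v_n)/n<\infty$, and the same inequality yields $\liminf A_n/n>0$. Hence $Z_n/A_n\to1$. Since $|\rho_n|\geq\Delta(f_n)$ and $Z_n\leq n\Delta(f_n)^2$, we obtain
\[\Delta(f_\infty)^2\leq\liminf A_n/n\leq\limsup Z_n/n\leq\Delta(f_\infty)^2,\]
and this common value is positive.

Because $f^*-f_\infty\in U$, both $\|f^*-f_n\|_n$ and $\|f_\infty-f_n\|_n$ are $o(\sqrt n)$. So $T_{f^*}(\xi_n)$ and $T_{f_\infty}(\xi_n)$ have the same limit as $Z_n/n$. Together with upper semi-continuity, this proves the first two claims. If $k=1$, then $f_\infty=af^*+g$ with $a\neq0$ and $g\in\G$. In that case $\eff(\xi_n)=T_{f_\infty}(\xi_n)/\Delta(f_\infty)^2\to1$.
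\end{proof}

The same computation shows that arbitrarily sparse exploration, in the spirit of \cite{kiefer}, secures the correct limit.

\begin{cor}[Sparse Exploration]
\label{cor:explore}
Modify Algorithm \ref{alg:HR} so that, along a fixed infinite set of times of density zero, it cycles through $x_1,\ldots,x_{n_0}$. Then $\eff(\xi_n)\to1$ almost surely for almost every $f^*$.
\end{cor}
\begin{proof}
Now $U=\{0\}$, so $f_\infty=f^*$ and $\liminf A_n/n\geq\Delta(f^*)^2$. Equation \eqref{eq:Z} remains valid with $H_n\geq0$, and gives $Z_n/n\to\Delta(f^*)^2$.
\end{proof}

For later use, we note what full efficiency entails.

\begin{lem}
\label{lem:eff}
Almost surely under $\Q$, the following holds. If $f^*$ is simple, with best approximation $\gamma^*$ and extremal set $S$, and if $\eff(\xi_n)\to1$, then
\[\xi_n\to\xi_{f^*},\qquad g_n\to\gamma^*,\qquad \operatorname{dist}(x_n,S)\to0,\qquad \|f_\infty-\gamma^*\|=\Delta(f^*),\]
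and $f_\infty=f^*$ on $S$.
\end{lem}
\begin{proof}
The designs converge because $\xi_{f^*}$ is the only T-optimal design. Hence $f_\infty=f^*$ on $S$. The design $\xi_{f^*}$ is non-singular for $\G$, so $g_n\to\gamma^*$. Any accumulation point $x$ of $(x_n)$ maximizes $|f_\infty-\gamma^*|$, and therefore
\[\Delta(f^*)\leq\|f_\infty-\gamma^*\|=|f^*(x)-\gamma^*(x)|\leq\Delta(f^*).\]
Thus $x\in S$.
\end{proof}

\subsection{Finite Design Spaces}

On a grid, the procedure can settle on the optimal design of any simple function, almost regardless of which function generates the data.

\begin{theorem}[Wrong Limits on Finite Design Spaces]
\label{thm:grid}
Let $\X$ be finite.
\begin{enumerate}
\item If $f^\circ$ is simple, then $\PP_{f^*}(\xi_n\to\xi_{f^\circ})>0$ for every $f^*\in\F$ with $T_{f^*}(\xi_{f^\circ})>0$.
\item Assume general position: $\G$ interpolates arbitrary values at any $p$ points and, if $k\geq2$, so does $\F$ at any $p+2$ points. Then, for almost every $f^*$,
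\[\PP_{f^*}\big(\eff(\xi_n)\to1\big)=1\quad\Longleftrightarrow\quad k=1.\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be the support of $\xi_{f^\circ}$. Choose $f=af^\circ+g$, $g\in\G$, with $f=f^*$ on $S$. Then $a\neq0$, so $f$ is simple and $\xi_f=\xi_{f^\circ}$. We realize the experiment by drawing an independent sequence of responses for every $x\in\X$ in advance.

We first work under $\PP_f$. For any $\delta>0$, it has positive probability that all running means of all these sequences stay within $\delta$ of their expectations. Consider this event. By the Cauchy--Binet formula, a weighted least-squares fit is a convex combination of interpolants. So there is a constant $C$, independent of $n$ and of $\delta\leq1$, with $\|f_n-f\|\leq C\delta$ and $|\rho_n|\leq C$. From \eqref{eq:KZ} we get
\begin{equation}
\label{eq:grid}
Z_{n+1}-Z_n\geq\frac{\rho_n^2+2\rho_n\varepsilon_{n+1}+2\rho_n(f-f_n)(x_{n+1})}{1+\tilde v_n},\qquad |\rho_n|\geq|c_f(f_n)|.
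\end{equation}
By Lemma \ref{lem:slln}, this gives $\liminf T_f(\xi_n)\geq\Delta(f)^2-C'\delta$. If $\delta$ is small, $\xi_n$ is therefore eventually close to $\xi_f$. Then $r_n$ is close to the residual of the best approximation of $f$, and $x_{n+1}\in S$. The law of large numbers gives $\|f_n-f\|_n^2=o(n)$, so $f_n\to f$ on $S$. A second use of \eqref{eq:grid} shows $T_f(\xi_n)\to\Delta(f)^2$, i.e.\ $\xi_n\to\xi_f$.

Thus, for some $N$, the event that $\xi_n\to\xi_f$ and $x_n\in S$ for all $n>N$ has positive $\PP_f$-probability. It is determined by the responses on $S$ and the first $N$ responses at each other point. The laws of these variables under $\PP_f$ and $\PP_{f^*}$ are equivalent. This proves the first claim.

For the second claim, Theorem \ref{thm:limit} covers $k=1$, so let $k\geq2$. A best approximation has at least $p+1$ extremal points, since otherwise interpolating the signs would improve it. If it has $p+2$, then the restriction of $f$ to them lies in the span of $\G$ and a sign vector. So all $f$ outside finitely many proper subspaces are simple. If their functionals $c_f$ all agreed up to sign, then $\Delta$ would vanish on a hyperplane, contrary to $k\geq2$. Hence there are two of them with $c\neq\pm c'$. For almost every $f^*$, the numbers $|c(f^*)|$ and $|c'(f^*)|$ are positive and distinct. The smaller one belongs to a design of efficiency less than one, and the first claim applies to it.
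\end{proof}

\subsection{A Rival without Free Parameters}

On an interval, a design point can move by arbitrarily small amounts. One might hope that these movements supply the missing information. For $p=0$ they almost surely do not. The reason is that they are proportional to the covariance between the estimated value and the estimated slope at the current point, and this covariance evolves multiplicatively.

\begin{theorem}[Failure with Probability One]
\label{thm:zero}
Let $\X=[-1,1]$, $\F\subset C^\infty(\X)$ and $\G=\{0\}$. For almost every $f^*$ with a single free point, $\lim_n\eff(\xi_n)<1$ almost surely.
\end{theorem}
\begin{proof}
We argue on the event that $f^*$ has a single free point $z$ and $\eff(\xi_n)\to1$, and discard $\Q$-null sets. Constants may be random. By Lemma \ref{lem:eff}, $x_n\to z$, so $f_n'(x_{n+1})=0$ for large $n$. We show in three steps that the series $\sum_n(x_n-z)^4$ both diverges and converges.

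\emph{Step 1: Divergence.} Write $K_n^{ab}:=\partial_1^a\partial_2^bK_n(x_{n+1},x_{n+1})$ and
\[s_n^2:=K_n^{11},\qquad t_n^2:=K_n^{22},\qquad D_n:=K_n^{10}.\]
Suppose that the series converges. For $h$ from Definition \ref{def:free}, the Cauchy--Schwarz inequality gives $\|h\|_n^2=O(\sqrt n)$. Hence $s_n^2\geq cn^{-1/2}$ for large $n$. Let $\zeta_n:=(f^*-f_n)'(x_{n+1})/s_n$, and $\zeta_n:=1$ if $s_n=0$. Whenever $s_n>0$, this variable is standard normal given $\A_n$. For large $n$ we have $s_n|\zeta_n|=|{f^*}'(x_{n+1})|\leq C|x_{n+1}-z|$. So $\sum_n\zeta_n^4/n<\infty$, which has probability zero by Lemma \ref{lem:jeulin}.

Thus the series diverges, and every $u\in U$ satisfies $u(z)=u'(z)=u''(z)=0$. By Lemmas \ref{lem:det} and \ref{lem:bayes},
\[s_n\to0,\qquad t_n\to0,\qquad f_\infty''(z)={f^*}''(z)\neq0.\]

\emph{Step 2: Decay of $D_n$.} We drop the index $n$ and write $x=x_{n+1}$, $\eta=\eta_{n+1}$ and $\delta=x_{n+2}-x_{n+1}$. Note that $|D|\leq s\sqrt v$ and $|K^{20}|\leq t\sqrt v$. By \eqref{eq:fg},
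\[f_{n+1}'(x)=\frac{D\eta}{\sqrt{1+v}},\qquad f_{n+1}''(x)=f_n''(x)+\frac{K^{20}\eta}{\sqrt{1+v}}.\]
Since $f_{n+1}'(x+\delta)=0$, the mean value theorem gives $\delta=O(|D\eta|)$ and
\begin{equation}
\label{eq:delta}
\delta=-\frac{D\eta}{f_n''(x)\sqrt{1+v}}+O\big((s+t)\sqrt v\,|D|\,\eta^2\big).
\end{equation}
Let $\psi(y):=\partial_1K_{n+1}(y,y)$, so that $D_{n+1}=\psi(x+\delta)$. By \eqref{eq:KZ},
\[\psi(x)=\frac{D}{1+v},\qquad \psi'(x)=s^2+\frac{K^{20}-D^2}{1+v}.\]
Moreover, $\psi''=3\partial_1^2\partial_2K_{n+1}+\partial_1^3K_{n+1}$ on the diagonal. Since $K_n-K_{n+1}$ is positive semi-definite, $\psi''=O(st+\sqrt v+|\delta|)$ between $x$ and $x+\delta$.

Define the $\A_n$-measurable number $\kappa:=-\psi'(x)/(f_n''(x)\sqrt{1+v})$, with $\kappa:=0$ if the denominator vanishes. Then $\kappa\to0$ and $s^2=O(|\kappa|+\sqrt v)$. Taylor's formula yields
\[D_{n+1}=D\Big(\frac1{1+v}+\kappa\eta+\vartheta\Big),\]
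where
\[|\vartheta|\leq C\Big(|\kappa|(s+t)\sqrt v+\big(st+\sqrt v+|D\eta|\big)|D|\Big)\eta^2=o(1)\,(\kappa^2+v)(1+|\eta|^3).\]
The inequality $\log|1+a|\leq a-a^2/2+C|a|^3$ holds for all real $a$. Unless $D_n$ is eventually zero, we obtain
\[\log|D_{n+1}|-\log|D_n|\leq-v+\kappa\eta-\tfrac12\kappa^2\eta^2+o(1)\,(\kappa^2+v)(1+|\eta|^9).\]
We sum and apply Lemma \ref{lem:slln}. As $v_i\geq1/i$ by \eqref{eq:greedy}, this gives
\[\log|D_n|\leq-(1-o(1))\sum_{i<n}\big(v_i+\tfrac12\kappa_i^2\big)\leq-(1-o(1))\log n.\]
In either case, $|D_n|\leq n^{-1+o(1)}$.

\emph{Step 3: Convergence.} Multiply \eqref{eq:delta} by $n^{1/3}$. The main terms are martingale differences with square-summable coefficients, so their series converges. Since $\eta_n^2=O(\log n)$, the remainders are eventually at most $n^{-0.6}\sqrt{v_n}\leq n^{-1.1}+n^{-0.1}v_n$. This is summable by Lemma \ref{lem:det}. Hence $\sum_nn^{1/3}(x_{n+2}-x_{n+1})$ converges, and Abel summation gives $x_n-z=O(n^{-1/3})$. This contradicts Step 1.
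\end{proof}

\subsection{A Rival with Free Parameters}

If $p\geq1$, the observations at the endpoints keep disturbing the free point by amounts of order $1/n$. These amounts are not summable, so the preceding argument does not apply. However, their sum diverges only logarithmically. We show that the free point can therefore rest in a wrong place for exponentially long periods.

\begin{theorem}[Logarithmic Lower Bound]
\label{thm:log}
Let $\X=[-1,1]$, $\F\subset C^\infty(\X)$, $p\geq1$ and $k=2$. For almost every $f^*$ with a single free point, almost surely
\[\limsup_{n\to\infty}\;(\log n)^2\,\big(1-\eff(\xi_n)\big)>0.\]
\end{theorem}

We first localize the statement. A function with a single free point comes with a tuple $(f,\gamma,z,w)$, a set $B$ of extremal endpoints and signs $\sigma_j$. Fix one such function $f^\circ$ and mark its data by $^\circ$. We will choose a small $\delta>0$ and treat those $f^*$ that have the same $B$ and signs, and whose tuple $(f^*,\gamma^*,z^*,w^*)$ is within $\delta/2$ of that of $f^\circ$. This suffices, because countably many such neighborhoods cover all tuples.

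Let $E$ be the event that $f^*$ is of this kind and $\eff(\xi_n)\to1$. Unless called random, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $f^\circ$ and the models. In particular, they do not depend on $\delta$, which is chosen last.

For $a$ near $z^\circ$, call $z_0=a$ and the points $z_1,\ldots,z_p\in B$ the \emph{anchors}. The equations
\[\sigma_j(u-P_au)(z_j)=\ell_a(u),\qquad j=0,\ldots,p,\]
define linear maps $P_a:\F\to\G$ and $\ell_a:\F\to\mathbb{R}$ that depend smoothly on $a$. Indeed, the system is non-singular at $a=z^\circ$ by \eqref{eq:annih}. Put
\[\Lambda_au:=(u-P_au)'(a),\]
so that $P_{z^*}f^*=\gamma^*$ and $\Lambda_{z^*}f^*=0$. Since $k=2$, the functions that vanish at the anchors are the multiples of one function $h_a$ of norm one, which we choose continuously in $a$. Fix an open interval $J\ni z^\circ$, with closure in $(-1,1)$, on which $|h_{z^\circ}'|\geq c$.

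\begin{nota}
Let $N_n$ be the number of points $x_1,\ldots,x_n$ in $J$, and $\bar x_n$ their mean. Define
\begin{gather*}
I_n:=1+\sum_{i\leq n,\;x_i\in J}(x_i-\bar x_n)^2+\#\{i\leq n\mid x_i\notin J\cup B\},\\
\chi_n:=\mathbf 1\{x_{n+1}\in J\},\qquad d_n:=\chi_n(x_{n+1}-\bar x_n),\qquad
q_n:=\Lambda_{\bar x_n}f_n,\qquad m_n:=g_n-P_{\bar x_n}f_n.
\end{gather*}
Undefined quantities are set to zero. On $\G$ we use the inner product $\langle\cdot,\cdot\rangle$ and the norm $|\cdot|$ of $L^2(\xi_{f^\circ})$.
\end{nota}

The sequence $I_n$ is non-decreasing with bounded increments, and $d_n^2\leq2(I_{n+1}-I_n)$. Hence, for every $\alpha>0$,
\begin{equation}
\label{eq:sumd}
\sum_{n\geq\nu}d_n^2/I_n^{1+\alpha}\leq C_\alpha I_\nu^{-\alpha}.
\end{equation}

\begin{defi}[Good Time]
A time $n$ is \emph{good} if $f_n$, $g_n$, $\bar x_n$ and the $\xi_n$-masses of $J$ and of the points of $B$ are within $\delta$ of $f^\circ$, $\gamma^\circ$, $z^\circ$ and $w^\circ$, and if
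\begin{equation}
\label{eq:good}
I_n\leq\delta n,\qquad \|u\|_n^2\geq c_0I_n\|u\|^2\quad\text{for all }u\in\F.
\end{equation}
\end{defi}

Being good is an $\A_n$-measurable property. At a good time, $r_n$ is close to $r^\circ$ together with its derivatives. So $x_{n+1}$ either lies in $B$ or is a critical point of $r_n$ within $O(\delta)$ of $z^\circ$.

\begin{lem}
\label{lem:good}
For a suitable $c_0>0$, almost surely on $E$, we have $I_n\to\infty$ and all large times are good.
\end{lem}
\begin{proof}
Lemma \ref{lem:eff} gives the closeness conditions. It also shows that only finitely many points lie outside $J\cup B$, and that $I_n=o(n)$. By the same lemma, $f_\infty-f^*$ is a multiple of $h_{z^*}$. Its derivative vanishes at $z^*$, because $z^*$ maximizes both $|f_\infty-\gamma^*|$ and $|f^*-\gamma^*|$. So $f_\infty=f^*$, and Lemma \ref{lem:bayes} forces $K_\infty=0$. As $\|h_{\bar x_n}\|_n^2\leq CI_n$, we get $I_n\to\infty$.

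Now let $\|u\|=1$ and $\|u\|_n^2\leq I_n$. Then $u$ is $o(1)$ on the support of $\xi_{f^*}$, hence close to $\pm h_{z^*}$. So $|u'|\geq c$ on $J$ for large $n$, and
\[\|u\|_n^2\geq\frac1{2N_n}\sum_{x_i,x_l\in J}\big(u(x_i)-u(x_l)\big)^2\geq c^2\sum_{x_i\in J}(x_i-\bar x_n)^2\geq\frac{c^2}2I_n.\qedhere\]
\end{proof}

The main estimate concerns a smoothed absolute value of the state $(q_n,m_n)$. Multiplicative noise inflates the second moment of the state, but has almost no effect on its first moment.

\begin{lem}[Drift Inequalities]
\label{lem:drift}
There are constants $\omega\in(0,1]$ and $C_1>0$ with the following property, provided that $\delta$ is small. Let $n$ be good, and let $b_n\in[1/n,1]$ and $b_{n+1}\in(0,b_n]$ be $\A_n$-measurable. Put
\[V_n:=\big(q_n^2+\omega|m_n|^2+b_n^2\big)^{1/2},\qquad W_n:=V_n+C_1\frac{n|m_n|^2}{I_n^2},\qquad\theta_n:=\frac1{nb_n}+\frac1{I_n}.\]
Then $|d_n|\leq CV_n$, $\chi_n|q_n|\leq C(|d_n|+|m_n|)$, and
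\begin{align}
\E\big[(n+1)|m_{n+1}|^2\mid\A_n\big]&\leq n|m_n|^2-c|m_n|+C(d_n^2+1/n),\label{eq:m}\\
\E[W_{n+1}\mid\A_n]&\leq\Big(1-\frac{0.9\,\chi_n}{N_n+1}\Big)W_n+C\Big(\frac{b_n}n+\frac1{n^2b_n}+\frac{b_n+d_n^2}{I_n^2}+e^{-c/\theta_n^2}\Big).\label{eq:W}
\end{align}
\end{lem}
\begin{proof}
We drop the index $n$, write $x=x_{n+1}$ and $\eta=\eta_{n+1}$, and use the anchors for $a=\bar x$. Note that $q$, $m$ and $d$ are $O(\delta)$, and that $cn\leq N\leq n$.

\emph{Step 1: Kernels.} Let $N^{(0)}=N$, and let $N^{(j)}$ be the number of observations at $z_j$ for $j\geq1$. In a Taylor expansion about the mean $\bar x$, the linear terms cancel. Hence
\begin{equation}
\label{eq:quad}
\langle u,h\rangle_n=\sum_{j=0}^pN^{(j)}u(z_j)h(z_j)+O(I\|u\|\|h\|).
\end{equation}
Choose $u_j\in\F$ of bounded norm that is one at $z_j$ and zero at the other anchors. Then $u:=N^{(j)}K(\cdot,z_j)-u_j$ satisfies $\langle u,h\rangle_n=O(I\|h\|)$. Taking $h=u$ and using \eqref{eq:good}, we find $\|u\|\leq C$. If $\chi=1$, then $u:=K(\cdot,x)-K(\cdot,\bar x)$ satisfies $\|u\|_n^2=u(x)-u(\bar x)\leq C|d|\|u\|$, and \eqref{eq:good} applies again. Therefore
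\begin{equation}
\label{eq:kernel}
\|K(\cdot,z_j)\|\leq C/n,\qquad\|K(\cdot,x)\|\leq C(1/n+|d|/I).
\end{equation}
On $\G$, equation \eqref{eq:quad} shows that $\langle\cdot,\cdot\rangle_n/n$ is within $O(\delta)$ of $\langle\cdot,\cdot\rangle$. Thus
\begin{equation}
\label{eq:L}
\|L(\cdot,x)\|\leq C/n,\qquad n\langle m,L(\cdot,x)\rangle=m(x)+O(\delta|m|).
\end{equation}

\emph{Step 2: The selected point.} If $\chi=1$, then $r'(x)=0$ and $r'(\bar x)=q-m'(\bar x)$. So
\begin{equation}
\label{eq:qd}
q=-\big({r^\circ}''(z^\circ)+O(\delta)\big)d+O(|m|),
\end{equation}
which proves the first two assertions.

Let $z_j$ be the anchor belonging to $x$. Then $|r(x)|\leq\sigma_jr(z_j)+Cd^2$. On the other hand, $|r(x)|\geq\sigma_lr(z_l)=\ell_{\bar x}(f)-\sigma_lm(z_l)$ for every $l$. By \eqref{eq:annih} and the positivity of the weights, $\min_l\sigma_lm(z_l)\leq-c|m|$ when $\bar x=z^\circ$, and this persists for small $\delta$. We conclude that
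\begin{equation}
\label{eq:restore}
\sigma_jm(z_j)\leq-c|m|+Cd^2.
\end{equation}

\emph{Step 3: Increments.} The new mean $\bar x_+=\bar x+d/(N+1)$ is $\A_n$-measurable. By \eqref{eq:fg}, we may therefore write
\[q_{n+1}-q=\alpha+\tilde\alpha\eta,\qquad m_{n+1}-m=\beta+\tilde\beta\eta\]
with the $\A_n$-measurable coefficients
\begin{align*}
\alpha&=(\Lambda_{\bar x_+}-\Lambda_{\bar x})f,&
\tilde\alpha&=\frac{\Lambda_{\bar x_+}K(\cdot,x)}{\sqrt{1+v}},\\
\beta&=\frac{\rho\,L(\cdot,x)}{1+\tilde v}-(P_{\bar x_+}-P_{\bar x})f,&
\tilde\beta&=\frac{\sqrt{1+v}\,L(\cdot,x)}{1+\tilde v}-\frac{P_{\bar x_+}K(\cdot,x)}{\sqrt{1+v}}.
\end{align*}
The function $P_au$ depends only on the values of $u$ at the anchors. So \eqref{eq:kernel}, the symmetry of $K$ and \eqref{eq:L} give
\begin{equation}
\label{eq:sizes}
|\alpha|+|\beta|+|\tilde\beta|\leq C/n,\qquad|\tilde\alpha|\leq C(1/n+|d|/I).
\end{equation}
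Differentiate the equations that define $P_af^\circ$ at $a=z^\circ$. Since ${r^\circ}'(z^\circ)=0$, the resulting system is homogeneous. Hence $\partial_aP_af^\circ=0$ and $\partial_a\Lambda_af^\circ={r^\circ}''(z^\circ)$ at this point. With \eqref{eq:qd} we obtain the first of the following estimates:
\begin{equation}
\label{eq:drifts}
q\alpha\leq\chi\,\frac{-(1-C\delta)q^2+C\delta|m|}{N+1},\qquad\langle m,\beta\rangle\leq\frac{-c|m|+Cd^2}{n}.
\end{equation}
The second follows from \eqref{eq:L} and \eqref{eq:restore}, because $\rho=\sigma_j\Delta(f^\circ)+O(\delta)$ and $(P_{\bar x_+}-P_{\bar x})f=O(\delta/n)$. Expanding $|m+\beta+\tilde\beta\eta|^2$ and using $|m|^2\leq C\delta|m|$ now proves \eqref{eq:m}.

\emph{Step 4: The drift of $V$.} Replacing $b_{n+1}$ by $b$ can only increase $V_{n+1}$. So we regard $V$ as a fixed convex function of $(q,\sqrt\omega\,m)$. Recall that $d^2\leq C\chi(q^2+|m|^2)$. Choose first $\omega$ and then $\delta$ small; from now on the constants may depend on $\omega$. By \eqref{eq:drifts}, the expected first-order term is
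\[\frac{q\alpha+\omega\langle m,\beta\rangle}V\leq-\frac{0.9\,\chi q^2}{(N+1)V}-\frac{c|m|}{nV}\leq-\frac{0.9\,\chi V}{N+1}+\frac{Cb}n.\]
The last step uses $q^2/V\geq V-|m|^2/V-b$ and $|m|=O(\delta)$.

Let $(s,t)$ be the increment of $(q,\sqrt\omega\,m)$. By \eqref{eq:sizes},
\[|s|\leq C(1/n+V/I)(1+|\eta|),\qquad|t|\leq C(1+|\eta|)/n.\]
Since $V\geq b$, its length is at most $C\theta V(1+|\eta|)$. The Hessian of $V$ is positive semi-definite with norm at most $1/V$, and $\partial_q^2V=(\omega|m|^2+b^2)/V^3$. If the increment has length at most $V/2$, the Taylor remainder is therefore at most
\[C\Big(\frac{s^2(|m|^2+b^2)}{V^3}+\frac{|t|^2}V\Big)\leq C(1+\eta^2)\Big(\frac1{n^2b}+\frac{|m|+b}{I^2}\Big).\]
Otherwise $1+|\eta|\geq c/\theta$, and the remainder is at most twice the length of the increment. This case contributes at most $Ce^{-c/\theta^2}$ to the expectation. Altogether,
\[\E[V_{n+1}\mid\A_n]\leq\Big(1-\frac{0.9\,\chi}{N+1}\Big)V+C\Big(\frac bn+\frac1{n^2b}+\frac{|m|+b}{I^2}+e^{-c/\theta^2}\Big).\]
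Add $C_1/I^2$ times \eqref{eq:m}, and use $I_{n+1}\geq I$ and $1/n\leq b$. For large $C_1$, one half of the term $-cC_1|m|/I^2$ cancels $C|m|/I^2$. For small $\delta$, the other half is at most $-C_1n|m|^2/((N+1)I^2)$. This proves \eqref{eq:W}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
By Theorem \ref{thm:limit}, the efficiency converges, so we only need to consider the event $E$. We have $\Delta(f^*)^2-(f^*-\gamma^*)(x)^2\geq c(x-z^*)^2$ on $J$. Using $\gamma^*$ as a competitor in $T_{f^*}(\xi_n)$, we get $1-\eff(\xi_n)\geq c(\bar x_n-z^*)^2$ at good times. Hence it suffices to show that
\[E':=E\cap\big\{(\log n)\,|\bar x_n-z^*|\to0\big\}\]
is $\Q$-null. In the first two steps we apply Lemma \ref{lem:RS} from an arbitrary deterministic time up to the next time that is not good. By Lemma \ref{lem:good}, its conclusions then hold almost surely on $E$, with random constants.

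\emph{Step 1: On $E$, we have $I_n<n^{0.48}$ infinitely often.} Take $b_n=n^{-2/5}$. For $N\geq1$ we have $(1+1/N)^{1/3}(1-0.9/(N+1))\leq1$. So \eqref{eq:W} shows that $N_n^{1/3}W_n$ is a supermartingale up to errors bounded by
\[Cn^{1/3}\Big(n^{-7/5}+\frac{n^{-2/5}+d_n^2}{I_n^2}+e^{-c/\theta_n^2}\Big).\]
Suppose that $I_n\geq n^{0.48}$ for all large $n$. Then $n^{1/3}/I_n^2\leq I_n^{-1.3}$, and $1/3-2/5-0.96<-1$. So the errors are summable by \eqref{eq:sumd}. It follows that $W_n=O(n^{-1/3})$, hence $d_n^2=O(n^{-2/3})$ and $I_n=O(n^{1/3})$. This is a contradiction.

\emph{Step 2: Quiet times.} Fix $\epsilon\in(0,1)$. Call a time $\nu$ \emph{quiet} if it is good, $I_\nu\leq\sqrt\nu$, and $W_\nu\leq\epsilon/\sqrt{I_\nu}$ for the choice $b_\nu=I_\nu/\nu$. We claim that there are infinitely many quiet times on $E$.

Divide \eqref{eq:m} by the non-decreasing sequence $\Phi_n:=I_n^{1.01}+n^{0.1}$. By \eqref{eq:sumd} and Lemma \ref{lem:RS}, we get $\sum_n|m_n|/\Phi_n<\infty$. For the times $n$ from Step 1, this implies
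\[\sum_{i<n}\big(d_i^2+|m_i|\big)=O(n^{0.485}).\]
Since $N_n/n\to w_0^*$, at least $cn$ times $\nu\in[n/2,n)$ have $\chi_\nu=1$. One of them satisfies $d_\nu^2+|m_\nu|=O(n^{-0.515})$. By Lemma \ref{lem:drift}, it has $V_\nu=O(n^{-0.2575})$, and also $\nu|m_\nu|^2=O(n^{-0.03})$. As $1\leq I_\nu<n^{0.48}$, this time is quiet when $n$ is large.

\emph{Step 3: After a quiet time, the free point rests.} Let $\nu$ be the first quiet time after a given time $n_1$ for which $I:=I_\nu$ exceeds a large constant depending on $\epsilon$. This is a stopping time, and it is finite on $E$. On $\{\nu<\infty\}$, put
\[\nu':=\max\big\{\nu,\lceil e^{\epsilon\sqrt I}\rceil\big\},\]
and let $\tau$ be the minimum of $\nu'$ and the first time after $\nu$ that is not good. For $n\geq\nu$ take $b_n=I/n$, so that $\theta_n\leq2/I$. By \eqref{eq:sumd}, the error terms in \eqref{eq:W} for $\nu\leq n<\tau$ add up to at most
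\[C\Big(\frac I\nu+\frac{1+\epsilon\sqrt I}{I}+e^{\epsilon\sqrt I-cI^2}\Big)\leq\frac{C\epsilon}{\sqrt I}.\]
Now $|\bar x_{n+1}-\bar x_n|=|d_n|/(N_n+1)\leq C\chi_nW_n/(N_n+1)$. Summing \eqref{eq:W} up to $\tau$ therefore gives $\E[|\bar x_\tau-\bar x_\nu|\mid\A_\nu]\leq C\epsilon/\sqrt I$. By Markov's inequality,
\begin{equation}
\label{eq:rest}
\Q\Big(|\bar x_\tau-\bar x_\nu|>\sqrt{\epsilon/I}\;\Big|\;\A_\nu\Big)\leq C\sqrt\epsilon.
\end{equation}

\emph{Step 4: It rests in the wrong place.} Let $a=\bar x_\nu$. We have $|\Lambda_ah_a|=|h_a'(a)|\geq c$ and $\|h_a\|_\nu^2\leq CI$. By Lemma \ref{lem:bayes}, $\Lambda_af^*$ is conditionally Gaussian with variance at least $c/I$. On $E$ we have $|\Lambda_af^*|=|(\Lambda_a-\Lambda_{z^*})f^*|\leq C|a-z^*|$. Hence
\begin{equation}
\label{eq:wrong}
\Q\Big(E\cap\big\{|\bar x_\nu-z^*|\leq2\sqrt{\epsilon/I}\big\}\;\Big|\;\A_\nu\Big)\leq C\sqrt\epsilon.
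\end{equation}
On $E$, outside the events in \eqref{eq:rest} and \eqref{eq:wrong}, either some time after $n_1$ is not good, or $\tau=\nu'$ and
\[(\log\nu')\,|\bar x_{\nu'}-z^*|\geq\epsilon\sqrt I\cdot\sqrt{\epsilon/I}=\epsilon^{3/2}.\]
The probability that $E'$ occurs together with one of these alternatives tends to zero as $n_1\to\infty$. So $\Q(E')\leq C\sqrt\epsilon$, and $\epsilon$ was arbitrary.
\end{proof}

\section{Examples}
\label{sec:ex}

We check the assumptions for some standard problems. The initial design is arbitrary, subject to (M3).

\paragraph{Polynomials on a grid.} Let $\G$ and $\F$ consist of the polynomials of degree at most $m$ and $m+k$, on a grid of at least $m+k+1$ real points. General position holds. By Theorem \ref{thm:grid}, for almost every true polynomial, the procedure is almost surely asymptotically T-optimal exactly when the degrees differ by one.

\paragraph{Zero response vs.\ polynomial.} Let $\G=\{0\}$, and let $\F$ consist of the polynomials on $[-1,1]$ up to some degree of at least two. Suppose that $|f^*|$ has a unique maximizer $z$, which is interior and has ${f^*}''(z)\neq0$. Definition \ref{def:free} holds with $h(x)=x-z$. By Theorem \ref{thm:zero}, for almost every such $f^*$, the optimal design is missed with probability one.

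\paragraph{Straight line vs.\ cubic.} Let $f^*$ be a cubic with ${f^*}''>0$ on $[-1,1]$. The residual of its best affine approximation is strictly convex, with extremal points $-1$, $z$ and $1$. Definition \ref{def:free} holds with $h(x)=(1-x^2)(x-z)$. By Theorem \ref{thm:log}, for almost every such cubic, the efficiency almost surely does not approach one at any polynomial rate. The same holds for a constant against a quadratic whose vertex lies in $(-1,1)\setminus\{0\}$.

\paragraph{First- vs.\ second-order response surface.} Let $\X$ be the unit ball in $\mathbb{R}^d$, $d\geq2$, and let $\G$ and $\F$ be the affine and the quadratic functions. Doob's inequality bounds $\E\sup_n\|f_n-f_{n_0}\|^2$ under $\Q$, uniformly in the initial data. So if $f_{n_0}$ is close to a large multiple of a saddle, then with positive probability every $f_n$ has an indefinite Hessian. In that case all new points lie on the sphere.

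This event thus has positive $\PP_f$-probability for all $f$ in a bounded set of positive measure. The function $h(x)=1-|x|^2$ vanishes on the sphere, so the event also has positive probability for $f^*=f+th$. On it, the limiting efficiency is at most $\Delta(f)^2/\Delta(f+th)^2$. Hence the limit in Theorem \ref{thm:limit} can be arbitrarily small, for sets of true models of positive measure.

\section{Conclusion}

For nested linear models with Gaussian errors and almost every true model, the Hunter--Reiner procedure accumulates evidence against the wrong model at a linear rate. It becomes T-optimal for a function that agrees with the truth wherever the procedure keeps measuring. With one extra parameter, this is enough for T-optimality. With more, we have found settings in which the procedure fails with positive probability, fails with probability one, or cannot converge faster than logarithmically. In all of them the fits and the maximizations are exact, so better solvers would not help. Sparse exploration does restore the correct limit, by Corollary \ref{cor:explore}.

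Several questions remain open. Most of our results leave a null set of true models unexamined. We have not proved an upper bound matching Theorem \ref{thm:log}. On an interval, we have not treated several interior support points, or three or more extra parameters against a rival with free parameters. For non-linear models, we have only proved Proposition \ref{prop:disjoint}.

\appendix
\section{Martingale Tools}
\label{app}

The first statement combines the convergence theorem for locally square-integrable martingales with Kronecker's lemma.

\begin{lem}
\label{lem:slln}
Let $a_n$ be $\A_n$-measurable. Let $Y_{n+1}$ be $\A_{n+1}$-measurable, independent of $\A_n$, and identically distributed with mean zero and finite variance. Almost surely, $\sum_na_nY_{n+1}$ converges if $\sum_na_n^2<\infty$, and in any case
\[\sum_{i\leq n}a_iY_{i+1}=O\Big(1+\Big(\sum_{i\leq n}a_i^2\Big)^{3/4}\Big).\]
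\end{lem}

\begin{lem}[Robbins and Siegmund \cite{robbins}]
\label{lem:RS}
Let $Y_n$, $a_n$ and $a_n'$ be non-negative and adapted, with $\E[Y_{n+1}\mid\A_n]\leq Y_n+a_n-a_n'$. Almost surely on $\{\sum_na_n<\infty\}$, the sequence $Y_n$ has a finite limit and $\sum_na_n'<\infty$.
\end{lem}

The last statement is a discrete form of Jeulin's lemma \cite{jeulin}. It requires no independence.

\begin{lem}
\label{lem:jeulin}
If $\Q(|\zeta_n|\leq t)\leq t$ for all $n$ and all $t\in(0,1)$, then $\sum_n\zeta_n^4/n=\infty$ almost surely.
\end{lem}
\begin{proof}
Otherwise the sum is bounded by a constant on an event $A$ of probability $\alpha>0$. But $\E[\zeta_n^4\mathbf 1_A]\geq(\alpha/2)^5$ for every $n$, so the sum has infinite expectation on $A$.
\end{proof}

\end{document}
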